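# Controllability of linear systems driven by fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give necessary and sufficient conditions for the approximate controllability and for the exact null controllability, by adapted square integrable controls, of the Wick–Itô system with constant coefficients

$$dX=(A_0X+G_0u)\,dt+\sum_{k=1}^m(A_kX+G_ku)\,dB_k ,$$

where the $B_k$ are independent fractional Brownian motions with Hurst parameters $H_k\in[\frac12,1)$. Each condition is a finite computation in linear algebra. It involves the Hurst parameters only through the multi-indices $\alpha$ with $\sum_k\alpha_k(1-H_k)\le\frac12$, respectively $<\frac12$. For every $n\ge2$ we exhibit a system in $\mathbb R^n$, with two noises of parameter $H$, which is approximately controllable exactly when $H\ge1-\frac1{2n}$ and null controllable exactly when $H>1-\frac1{2n}$. We also show that linear systems of fractional backward equations can lose uniqueness when $H_1+H_2>\frac32$.

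*AMS 2020 subject classifications.* Primary 93B05, 60G22; Secondary 60H07, 60H10.

*Key words and phrases:* Controllability, fractional Brownian motion, Wick–Itô integral, backward stochastic differential equation.

## 1 Introduction

Let $B_1,\dots,B_m$ be independent fractional Brownian motions with Hurst parameters $H=(H_1,\dots,H_m)\in[\frac12,1)^m$. Thus $B_k$ is a centred Gaussian process with $B_k(0)=0$ and $\mathbb E|B_k(t)-B_k(s)|^2=|t-s|^{2H_k}$. Put $B_0(t)=t$. We study the system

$$dX(t)=\sum_{k=0}^m\big(A_kX(t)+G_ku(t)\big)\,dB_k(t),\qquad X(0)=x\in\mathbb R^n. \tag{1.1}$$

Here $A_k\in\mathbb R^{n\times n}$ and $G_k\in\mathbb R^{n\times d}$ are constant, $u$ is adapted, and the integrals are the Wick–Itô integrals of [DHP].

Biagini, Hu, Øksendal and Sulem [BHØS] gave a sufficient maximum principle for Wick–Itô systems with controlled noise and different Hurst parameters. See [HZ], [HHS] and [BJ] for later work on optimal control with fractional noise. The terminal constraint, the backward equation and the hedging problem in [BHØS] all lead to the question of which terminal states can be reached.

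Without noise the answer is Kalman's rank condition. For Brownian noise, see [P] for exact controllability, [BQT] and [G] for approximate controllability, and [S] and [LW] for recent Hautus and Kalman type criteria. With fractional noise, the results known to us treat additive noise or give sufficient conditions; see e.g. [MN] and [HDDT]. The Brownian duality method rests on solving the adjoint backward equation, and its fractional version is not solvable for all terminal values [BV].

We determine when (1.1) is approximately controllable and when it is null controllable. For $\alpha\in\mathbb N_0^m$ put $\nu(\alpha)=\sum_k\alpha_k(1-H_k)$. With $e_k$ the unit vectors, define the finite sets

$$\Lambda=\{\alpha:\nu(\alpha)\le\tfrac12\},\qquad \Lambda^\circ=\{\alpha:\nu(\alpha)<\tfrac12\}\cup\{e_1,\dots,e_m\}.$$

Let $\Gamma$ be one of them. Let $\mathcal J_0$ be the space of families $q=(q_\alpha)_{\alpha\in\Gamma}$ of vectors in $\mathbb R^n$ such that

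$$G_0^Tq_0+\sum_{k\ge1}G_k^Tq_{e_k}=0.$$

Let $\mathcal J_{i+1}$ consist of those $q\in\mathcal J_i$ for which there are $q^0,\dots,q^m\in\mathcal J_i$ with

$$q^0_0=-A_0^Tq_0-\sum_{k\ge1}A_k^Tq_{e_k},\qquad q^k_\alpha=q_{\alpha+e_k}\quad(k\ge1,\ \alpha+e_k\in\Gamma). \tag{1.2}$$

These subspaces decrease and reach a limit $\mathcal J_*$ after at most $n|\Gamma|$ steps. Put $V(\Gamma)=\{q_0:q\in\mathcal J_*\}$. Our main result, Theorem 6.1, says that for every time horizon

$$\text{(1.1) is approximately controllable}\iff V(\Lambda)=\{0\},$$
$$\text{(1.1) is null controllable}\iff V(\Lambda^\circ)=\{0\}.$$

When all $H_k=\frac12$ this is the invariant subspace test of the Brownian theory, and we claim nothing new in that case. With two noises of equal parameter, the class of controllable systems grows strictly at each of the values $\frac34,\frac56,\frac78,\dots$, and at these values the two notions of controllability differ (Theorem 7.1).

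These are the thresholds for the existence of Hermite processes [DM], [T]. Above such a threshold, a Wick product of smoothed noises has a limit which does not depend on the order of the smoothing scales. This gives the controller cancellations that Brownian noise does not offer. The harder task is to show that there are no others. In Section 4 we do so by constructing square integrable conservation laws from time-ordered matrix products which are rearranged inside sparsely occupied dyadic intervals.

Several ideas have precedents. The rearrangement was suggested by the dyadic construction of rough paths in [LV]. For the dual parameter $1-H$, the first threshold is the value $\frac14$ of [CQ]. Lemma 3.1 b) uses Bergman's truncation argument from [HM]. Controls are obtained from an algebraic right inverse, as in [CL], and null controls from an iteration in the manner of [LR].

## 2 Preliminaries

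Fix $T>0$. Let $(\mathcal F_t)$ be the completed filtration of $(B_1,\dots,B_m)$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. We write $F^{(N)}$ for the component of $F$ in the $N$th Wiener chaos $\mathcal C_N$. Constants $C$ may depend on $T$, $H$ and the matrices under consideration. For the following facts see [DHP], [J] and [N].

For a word $w=k_1\dots k_N$ in the letters $1,\dots,m$ and $g\in L^2([0,T]^N)$, let $I_w(g)$ be the multiple integral of $g$ against $dB_{k_1}(s_1)\cdots dB_{k_N}(s_N)$. Put

$$\|g\|_w^2=\int|\hat g(\xi)|^2\prod_i c_{k_i}|\xi_i|^{1-2H_{k_i}}\,d\xi ,$$

where the $c_k$ are chosen so that $\|I_k(g)\|=\|g\|_k$ for one-letter words. Then $\|I_w(g)\|^2\le N!\,\|g\|_w^2$.

A sum $F=\sum_{|w|=N}I_w(g_w)$ is unchanged when the family $(g_w)$ is symmetrized in the pairs $(s_i,k_i)$. For a symmetric family,

$$\|F\|^2=N!\sum_w\|g_w\|_w^2. \tag{2.1}$$

Such sums, with bounded kernels supported in $[0,t]^N$, are dense in the $\mathcal F_t$-measurable part of $\mathcal C_N$.

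The Wick product satisfies $\|F\diamond F'\|\le2^{(N+N')/2}\|F\|\,\|F'\|$ on $\mathcal C_N\times\mathcal C_{N'}$. For adapted $\sigma\in L^2([0,T];\mathcal C_N)$ and $k\ge1$, the integral $\int_0^t\sigma\,dB_k\in\mathcal C_{N+1}$ is the continuous extension of the Wick–Riemann sums. The Itô isometry holds if $H_k=\frac12$. If $H_k>\frac12$, then

$$\Big\|\int_0^t\sigma\,dB_k\Big\|^2\le C(N+1)\int_0^t\!\!\int_0^t\|\sigma(s)\|\,\|\sigma(r)\|\,|s-r|^{2H_k-2}ds\,dr. \tag{2.2}$$

In both cases the left side is at most $C(N+1)\int_0^t\|\sigma\|^2ds$.

A *trajectory* is a pair of adapted processes $X,u\in L^2([0,T]\times\Omega)$, with $X(t)\in L^2(\Omega)$ for every $t$, which satisfies the integral form of (1.1) in each chaos. This includes all square integrable solutions in the Wick–Itô (Skorohod) sense.

The system is *approximately controllable* if, for every $x$, the terminal values of trajectories from $x$ are dense in $L^2(\mathcal F_T;\mathbb R^n)$. It is *null controllable* if, for every $x$, some trajectory from $x$ has $X(T)=0$ a.s.

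For $\rho\ge1$, a random variable $F$ and a process $Y$, put

$$\|F\|_\rho=\sum_N\rho^N\|F^{(N)}\|,\qquad [Y]_\rho=\sum_N\rho^N\sup_t\|Y^{(N)}(t)\|.$$

An adapted process is *regular* if $[Y]_\rho<\infty$ for all $\rho$. Regular processes are Malliavin differentiable of all orders and are Wick–Itô integrable in the usual sense. Our obstructions apply to all trajectories, while the controls we construct are regular.

**Lemma 2.1** *Let $\mathcal AY(t)=\sum_{k=0}^m\int_0^tA_kY\,dB_k$. For regular $R$, the equation $Y=R+\mathcal AY$ has a unique solution $Y=\Psi R$, and*

$$[\Psi R]_\rho\le C_\rho[R]_{K\rho},$$

*where $K\ge1$ does not depend on $\rho$.*

**Proof** The chaos components of $Y$ are determined successively by linear ordinary integral equations. For the estimate we may assume that $R$ takes values in $\mathcal C_N$.

Fix $j\ge0$. Put $\lambda=\lambda_0(N+j+1)$ with $\lambda_0=\max(1,2|A_0|)$, and use the norm $\sup_te^{-\lambda t}\|Y(t)\|$. On chaoses of order at most $N+j$, integration against $dB_k$ has norm at most $\lambda^{-1}$ if $k=0$ and $\lambda^{-1/2}$ if $H_k=\frac12$. By (2.2) its norm is at most $C\lambda^{1/2-H_k}$ in the remaining cases. Hence, for some $\beta>0$,

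$$\sup_t\|Y^{(N+j)}(t)\|\le2e^{\lambda_0T(N+j+1)}\big(C(j+1)^{-\beta}\big)^j\sup_t\|R(t)\|.$$

Multiply by $\rho^{N+j}$, sum over $j$, and take $K=e^{\lambda_0T}$. $\square$

In particular, a regular control produces a regular, $L^2$-continuous state.

## 3 The adjoint equation in matrix form

Let $\Gamma$ be $\Lambda$ or $\Lambda^\circ$. It contains every $e_k$, and with $\alpha$ it contains every $\beta\le\alpha$.

The *content* of a word in the letters $1,\dots,m$ is the multi-index which counts its letters. Write $w\sim w'$ if $w$ and $w'$ have the same content and this content lies in $\Gamma$. For square matrices $Z_k$ put $Z^w=Z_{k_1}\cdots Z_{k_N}$ and $Z^\alpha=Z_m^{\alpha_m}\cdots Z_1^{\alpha_1}$.

A *$\Gamma$-mode* consists of real square matrices $Z_0,\dots,Z_m$ of a common size and a matrix $\Pi$ with $n$ rows such that

$$\Pi Z_0+A_0^T\Pi+\sum_{k\ge1}A_k^T\Pi Z_k=0,\qquad G_0^T\Pi+\sum_{k\ge1}G_k^T\Pi Z_k=0, \tag{3.1}$$

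$$\Pi Z^w=\Pi Z^{w'}\quad\text{whenever }w\sim w'. \tag{3.2}$$

Condition (3.2) does not require the $Z_k$ to commute. It only permits the rearrangement of a short block standing next to $\Pi$.

Below, $z_0,\dots,z_m$ are noncommuting indeterminates, and $v$ denotes a word in the letters $0,\dots,m$.

**Lemma 3.1** a) *$V(\Gamma)$ contains the range of $\Pi$ for every $\Gamma$-mode, and equals it for some $\Gamma$-mode.*

b) *If $x\perp V(\Gamma)$, there is an identity of finite sums*

$$\sum_v\Big(y_vz_0+A_0y_v+G_0u_v+\sum_{k\ge1}(A_ky_v+G_ku_v)z_k\Big)z^v=x+\sum_iy_i'\,(z^{w_i}-z^{w_i'})z^{v_i}, \tag{3.3}$$

*with $y_v,y_i'\in\mathbb R^n$, $u_v\in\mathbb R^d$, $w_i\sim w_i'$ and $w_i\ne w_i'$.*

**Proof** a) Given a mode, put $q(y)=(\Pi Z^\alpha y)_{\alpha\in\Gamma}$. All $q(y)$ lie in $\mathcal J_0$, and (1.2) holds with $q^k=q(Z_ky)$. By induction they lie in every $\mathcal J_i$, so $\Pi y\in V(\Gamma)$.

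Conversely, since (1.2) is linear, we can choose linear maps $Z_k:q\mapsto q^k$ of $\mathcal J_*$ into itself which satisfy it. Put $\Pi q=q_0$. Induction on the length of $w$ gives $\Pi Z^wq=q_\alpha$ whenever $w$ has content $\alpha\in\Gamma$. Both (3.1) and (3.2) follow.

b) Let $\mathcal N$ be the right submodule of $\mathbb R^n\otimes\mathbb R\langle z_0,\dots,z_m\rangle$ generated by the columns of

$$z_0I+A_0+\sum_{k\ge1}A_kz_k,\qquad G_0+\sum_{k\ge1}G_kz_k,\qquad (z^w-z^{w'})I\quad(w\sim w').$$

The assertion is that $x\in\mathcal N$.

Let $E$ be the quotient by $\mathcal N$, and let $h$ bound the degrees of the generators. Let $E_h\subset E$ be the finite dimensional image of the polynomials of degree at most $h$. Choose a linear projection $\pi:E\to E_h$. Regard the elements of $E_h$ as row vectors and define $\ell Z_k=\pi(\ell z_k)$.

Let the $i$th row $\ell_i$ of $\Pi$ be the class of $e_i$. Then $\ell_iZ^v$ is the class of $e_iz^v$ for $|v|\le h$, so we have a mode. The class of $x$ is $x^T\Pi$, which vanishes by a). $\square$

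## 4 Conservation laws

In this section we fix a $\Gamma$-mode, and $\ell$ denotes any row of $\Pi$.

A *cell* of generation $i$ is an interval $[2Tj2^{-i},2T(j+1)2^{-i})\subset[0,2T)$. For $t\le T$, a *configuration* $c$ in $[0,t)$ is a finite set of distinct points of $[0,t)$, each with a type in $\{0,\dots,m\}$. A cell is *light* for $(c,t)$ if it lies in $[0,t)$, contains no point of type $0$, and the types of its points have content in $\Gamma$.

Every point of positive type lies in a unique maximal light cell. Attach $Z^\alpha$ to each maximal light cell of content $\alpha$, and $Z_0$ to each point of type $0$. Let $P_t(c)$ be the product of these matrices, with later factors to the left. Moving a point within a light cell changes neither the maximal light cells nor their contents, and so does not change $P_t(c)$.

Write $c+(s,k)$ for $c$ with a point of type $k$ added at $s$.

**Lemma 4.1** *If $c$ is a configuration in $[0,s)$, $s<t$ and $0\le k\le m$, then*

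$$\ell P_t(c)=\ell P_s(c),\qquad \ell P_t(c+(s,k))=\ell Z_kP_s(c). \tag{4.1}$$

**Proof** Let $c'$ be $c$ or $c+(s,k)$. A cell which contains a point of $c$ but does not contain $s$ is light for $(c',t)$ exactly when it is light for $(c,s)$.

If no light cell for $(c',t)$ contains $s$, then $c'=c$ or $k=0$, and the identity holds even without $\ell$. Otherwise let $Q$ be the largest such cell. The points to the left of $Q$ contribute the same factor $P'$ to both sides. The two sides are therefore $\ell Z^wP'$ and $\ell Z^{w'}P'$, where $w$ and $w'$ both list the types of the points of $c'$ in $Q$. Now apply (3.2). $\square$

For a configuration $c$ with positive types only, put

$$f_t(c)=\sum_{p\ge0}\int_{0<\tau_1<\dots<\tau_p<t}P_t\big(c+(\tau_1,0)+\dots+(\tau_p,0)\big)\,d\tau. \tag{4.2}$$

Separate the terms with $\tau_p>s$ and use (4.1). For $c$ in $[0,s)$, $s<t$ and $k\ge1$ this gives

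$$\begin{aligned}
\ell f_t(c)&=\ell f_s(c)+\int_s^t\ell Z_0f_r(c)\,dr,\\
\ell f_t(c+(s,k))&=\ell Z_kf_s(c)+\int_s^t\ell Z_0f_r(c+(s,k))\,dr .
\end{aligned} \tag{4.3}$$

For bounded $g$ supported in $[0,t]^N$ and $w=k_1\dots k_N$, define

$$S_t(I_w(g))=\int_{[0,t)^N}g(s)\,f_t\big((s_1,k_1),\dots,(s_N,k_N)\big)\,ds. \tag{4.4}$$

The next two lemmas will show that $S_t$ is well defined and bounded on $L^2(\mathcal F_t)$.

Put $\theta_k=2-2H_k$ if $H_k>\frac12$. If $H_k=\frac12$, choose $\theta_k<1$ so close to $1$ that $\theta_k+\theta_j>1$ for all $j$. Let $\theta=\min_k\theta_k$. Then

$$\sum_k\alpha_k\theta_k>1\ \text{ for }\alpha\notin\Lambda,\qquad \sum_k\alpha_k\theta_k\ge1\ \text{ for }\alpha\notin\Lambda^\circ. \tag{4.5}$$

Let $Q(s,s')$ be the smallest cell containing $s\neq s'$. On $[0,2T)^2$ define

$$\mu_k(ds\,ds')=|Q(s,s')|^{\theta_k-2}ds\,ds',$$

and put $\mu_w=\mu_{k_1}\otimes\dots\otimes\mu_{k_N}$. For a function $f$ of $N$ variables, let $\Delta f(s,s')$ be the alternating sum of $f$ over the $2^N$ points whose $l$th coordinate is $s_l$ or $s_l'$.

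**Lemma 4.2** *If $f$ and $g$ are bounded and vanish outside $[0,T)^N$, then*

$$\Big|\int fg\Big|^2\le C^N\|g\|_w^2\int|\Delta f|^2d\mu_w .$$

**Proof** First let $N=1$, $a=H_k-\frac12$, and let $f$ be a dyadic step function. Write $f=\sum_{i\ge0}f_i$, where $f_0$ is the average of $f$ on each half of $[0,2T)$, and $f_i$ for $i\ge1$ is its Haar component on the cells of generation $i$. Apply Jensen's inequality on the product of the two halves of each cell. Since $f=0$ on $[T,2T)$, we get

$$\sum_i2^{i(1-\theta_k)}\|f_i\|_{L^2}^2\le C\int|\Delta f|^2d\mu_k .$$

As functions on $\mathbb R$, the $f_i$ satisfy $\|f_i(\cdot+h)-f_i\|_{L^2}^2\le C\min(2^i|h|,1)\|f_i\|_{L^2}^2$. Hence the homogeneous Sobolev norms satisfy $\|f_i\|_{\dot H^b}\le C2^{ib}\|f_i\|_{L^2}$ for $0\le b<\frac12$. If $a>0$, then for small $\eta>0$ and $i\le j$,

$$|\langle f_i,f_j\rangle_{\dot H^a}|\le\|f_i\|_{\dot H^{a+\eta}}\|f_j\|_{\dot H^{a-\eta}}\le C2^{-\eta(j-i)}2^{ia}\|f_i\|_{L^2}\,2^{ja}\|f_j\|_{L^2}.$$

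If $a=0$, the $f_i$ are orthogonal. Since $2a\le1-\theta_k$, in either case

$$\|f\|_{\dot H^a}^2\le C\int|\Delta f|^2d\mu_k.$$

Inequalities between nonnegative quadratic forms are preserved by tensor products. Together with Plancherel's theorem and the Cauchy–Schwarz inequality, this proves the lemma for dyadic step functions of $N$ variables. For general $f$, pass to the limit along its dyadic averages. By Jensen's inequality, averaging does not increase $\int|\Delta f|^2d\mu_w$. $\square$

Let $\kappa\ge1$, and let $\mathcal Q$ be a family of cells with $\sum_{Q\in\mathcal Q}|Q|^\kappa\le M$. Let $D$ be a set of $p$ points. Given pairs $(s_l,s_l')_{l\le N}$, put

$$Q_l=Q(s_l,s_l'),\qquad U_l=\{j:s_j\in Q_l\text{ or }s_j'\in Q_l\}.$$

Call the pairs *tied* if for every $l$ either $Q_l$ meets $D$, or $Q_l\in\mathcal Q$ and $\sum_{j\in U_l}\theta_{k_j}\ge\kappa$.

**Lemma 4.3** *For every $\eta\in(0,1)$ there is $C_\eta$, independent of $N,w,D,\mathcal Q$ and $M$, such that*

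$$\mu_w(\mathrm{tied})\le N!\,\eta^N\exp\big(p+C_\eta(1+M)\big).$$

**Proof** Say that $j$ *touches* a cell $Q$ if $Q_j\supset Q$ and one of $s_j,s_j'$ lies in $Q$. For a pair of type $k$,

$$\mu_k(j\text{ touches }Q)\le\sum_{Q'\supset Q}2|Q|\,|Q'|^{\theta_k-1}\le C|Q|^{\theta_k}. \tag{4.6}$$

Also, for any set of at most $y$ points, $y\ge1$,

$$\mu_k(Q_j\text{ meets the set})\le C\sum_i\min(y,2^i)2^{-i\theta_k}\le Cy^{1-\theta}. \tag{4.7}$$

Let $L=\lceil\kappa/\theta\rceil$. A *cluster* is a set of at most $L$ indices which all touch one cell of $\mathcal Q$ and whose exponents $\theta_{k_j}$ sum to at least $\kappa$. By (4.6), the event that a given set is a cluster has measure at most $CM$ in the variables of that set.

Suppose that the pairs are tied. Choose a maximal family of disjoint clusters, with union $I_0$. Call $l$ *minimal* if no $Q_j$ is strictly contained in $Q_l$. Let $I_1$ be the set of minimal indices outside $I_0$, and $I_2$ the set of remaining indices.

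If $l\in I_1$, every $j\in U_l$ touches $Q_l$. So either $Q_l$ meets $D$, or $U_l$ contains a cluster, which must meet $I_0$. In both cases $Q_l$ meets $D\cup\{s_j,s_j':j\in I_0\}$. If $l\in I_2$, then $Q_l$ contains $Q_j$ for a minimal $j$, and so contains a point $s_j$ with $j\in I_0\cup I_1$.

Suppose that there are $b$ clusters and $|I_0|=a$, so that $a\le Lb$. Choose the three sets, then the least element of each cluster, and then the cluster of each other element of $I_0$. This shows that there are at most $6^NN^{a-b}$ possibilities. For each of them, integrate first over $I_2$, then over $I_1$, then over $I_0$. With $y=2N+p$, (4.7) gives

$$\mu_w(\mathrm{tied})\le\sum_{a,b}C^NN^{a-b}M^by^{(1-\theta)(N-a)}.$$

Since $y^N\le N!\,e^y$, we have

$$N^{a-b}y^{(1-\theta)(N-a)}\le\frac{y^N}{N^bN^{\theta(N-a)}}\le\frac{N!\,e^{2N+p}}{b!\,((N-a)!)^\theta}.$$

Finally, $N\le Lb+(N-a)$. With $j=N-a$, the measure is therefore at most

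$$N!\,\eta^Ne^p\sum_{b,j\ge0}\frac{(C_\eta M)^b}{b!}\,\frac{C_\eta^j}{(j!)^\theta}.$$

This proves the lemma after enlarging $C_\eta$. $\square$

**Theorem 4.4** *For every $\Lambda$-mode there is $C$ such that every trajectory satisfies*

$$|x^T\Pi|\le C\|X(T)\|.$$

**Proof** *Step 1: $S_t$ is bounded.* Fix $w$ and $\tau_1,\dots,\tau_p$. Let $f(s)$ be the integrand in (4.2) for the configuration $(s_l,k_l)_{l\le N}$, extended by zero outside $[0,t)^N$. Then $|\Delta f|\le C^{N+p}$. Put $D=\{t,\tau_1,\dots,\tau_p\}$.

Suppose that some $Q_l$ misses $D$. If $Q_l$ lies to the right of $t$, then $\Delta f=0$. If it lies in $[0,t)$ and the types indexed by $U_l$ have content in $\Lambda$, then $Q_l$ is light for every choice of the other coordinates. Replacing $s_l$ by $s_l'$ then leaves $f$ unchanged, and again $\Delta f=0$.

Thus, up to a null set, $\Delta f$ is supported on the tied pairs, where $\mathcal Q$ is the family of all cells and

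$$\kappa=\min_{\alpha\notin\Lambda}\sum_k\alpha_k\theta_k.$$

By (4.5), $\kappa>1$, so $M=\sum_Q|Q|^\kappa$ is finite.

Apply Lemmas 4.2 and 4.3 to the entries of $f$. Integrate over the simplex in $\tau$, whose volume is at most $T^p/p!$, and sum over $p$. Then sum over the $m^N$ words, using (2.1) and the symmetry of $f_t$. For $F\in\mathcal C_N$ with bounded kernels supported in $[0,t]^N$ we obtain

$$|S_t(F)|\le(C_0\eta^{1/2})^Ne^{C_\eta(1+M)}\|F\|,$$

with $C_0$ independent of $\eta$. For a suitable fixed $\eta$ this reads

$$|S_t(F)|\le2^{-N}e^{C(1+M)}\|F\|. \tag{4.8}$$

So $S_t$ extends to $L^2(\mathcal F_t)$, with a norm bounded uniformly in $t$.

*Step 2: the conservation law.* Let $Y(t)=y+\sum_{k=0}^m\int_0^t\sigma_k\,dB_k$ be a scalar process. We claim that

$$\ell S_T(Y(T))=y\ell+\int_0^T\ell\Big(S_s(\sigma_0(s))+Z_0S_s(Y(s))+\sum_{k\ge1}Z_kS_s(\sigma_k(s))\Big)ds. \tag{4.9}$$

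If each $\sigma_k(s)$ has the form $I_w(g(s;\cdot))$, with $g$ bounded and $g(s;\cdot)$ supported in $[0,s]^{|w|}$, this follows from (4.3) and Fubini's theorem. By density, (2.2) and (4.8), it extends to adapted square integrable integrands in finitely many chaoses. Summing over the chaoses with the help of (4.8), we obtain it for each coordinate $Y=X_i$ of a trajectory.

Apply (4.9) to $X_i$ with the $i$th row $\ell_i$ of $\Pi$, and sum over $i$. The coefficients of $S_s(X_j(s))$ and $S_s(u_j(s))$ are the rows of the two expressions in (3.1), so they vanish. Hence

$$\sum_i\ell_iS_T(X_i(T))=x^T\Pi. \tag{4.10}$$

The theorem follows from Step 1. $\square$

For a $\Lambda^\circ$-mode, (4.5) only allows $\kappa=1$, and the sum defining $M$ diverges logarithmically. A weaker conclusion still holds.

**Theorem 4.5** *If a trajectory has $X(T)=0$, then $x^T\Pi=0$ for every $\Lambda^\circ$-mode.*

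**Proof** We cut off the small scales, more finely at later times. Let $J$ be a power of $2$, and let $i_0$ be an integer with $2^{i_0}\ge2J$. Divide $[0,T)$ into $J$ equal cells. Divide the $j$th of these, $0\le j<J$, into cells of generation $4^ji_0$, called *atoms*.

Let $i(s)$ be the generation of the atom containing $s$. Let $\mathcal Q_s$ be the family of cells in $[0,s)$ which strictly contain an atom. For $s<T$,

$$M_s:=\sum_{Q\in\mathcal Q_s}|Q|\le\int_0^si(r)\,dr\le\frac{2T}{J}\,i(s). \tag{4.11}$$

Modify $P_t$ by declaring every atom light as well, whatever its position and its points. Every point now lies in a maximal light cell. A maximal light cell with content $\alpha$ and with $a$ points of type $0$ receives the factor $Z^\alpha Z_0^a$. Define $f_t$ and $S_t$ by (4.2) and (4.4). Moving a point within a light cell still has no effect. So Step 1 above applies with $\kappa=1$ and $\mathcal Q=\mathcal Q_t$, and gives (4.8) with $M=M_t<\infty$.

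The first identity in (4.1) remains true. Indeed, the largest light cell containing $s$ is either an atom, in which case $P_t(c)=P_s(c)$, or it is light in the old sense, in which case the proof is unchanged.

The second identity acquires an error:

$$\ell P_t(c+(s,k))=\ell Z_kP_s(c)+E_{s,k}(c).$$

By the first identity we may compute the error with $t$ just above $s$. Let $Q_*$ be the atom containing $s$. Then $E_{s,k}(c)$ is the product of two factors: a row vector depending only on the number of points of each type in $Q_*$, and the contribution to $P_s(c)$ of the points to the left of $Q_*$. Consequently:

- $|E_{s,k}(c)|\le C^{|c|+1}$;
- $E_{s,k}(c)$ is unchanged when a point moves within a cell which is light for $(c,s)$;
- $E_{s,k}(c)=0$ unless $Q_*$ contains a point of $c$ of positive type.

Let $S_s^k$ be the functional defined by (4.2) and (4.4) with $E_{s,k}$ in place of $P_s$. We estimate it as in Step 1. On the support of the mixed difference the pairs are tied, and in addition some pair $l_0$ has a point in $Q_*$. Either $l_0$ touches $Q_*$, or $Q_{l_0}\subsetneq Q_*$, in which case $Q_{l_0}$ meets $D$. The set of such pairs has measure at most $C|D|\,2^{-\theta i(s)}$.

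Given this pair, the other $N-1$ pairs are tied with respect to $D\cup\{s_{l_0},s_{l_0}'\}$. Apply Lemma 4.3 to them and sum over the $N$ choices of $l_0$. The calculation of Step 1 then gives

$$|S_s^k(F)|\le2^{-N}\,2^{-\theta i(s)/2}\,e^{C(1+M_s)}\|F\|,\qquad F\in\mathcal C_N\cap L^2(\mathcal F_s),$$

where $C$ depends on neither $J$ nor $i_0$. By (4.11) we can fix $J$ so large that the norm of $S_s^k$ on $L^2(\mathcal F_s)$ is at most $C2^{-\theta i_0/4}$ for all $s<T$.

Now repeat the derivation of (4.3) and (4.9). The right side of (4.9) gains the term

$$\int_0^T\Big(S_s^0(Y(s))+\sum_{k\ge1}S_s^k(\sigma_k(s))\Big)ds.$$

Since $X(T)=0$, the resulting form of (4.10) gives

$$|x^T\Pi|\le C2^{-\theta i_0/4}\int_0^T\big(\|X(s)\|+\|u(s)\|\big)\,ds .$$

Let $i_0\to\infty$. $\square$

## 5 Construction of controls

Fix a nonnegative $\chi\in C_c^\infty((0,1))$ with integral $1$, and put $\chi_\delta(t)=\delta^{-1}\chi(t/\delta)$. For $\delta\le1$ and $\delta\le t\le T$ define

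$$B_k^\delta(t)=\int\chi_\delta(r)B_k(t-r)\,dr,\qquad W_k^\delta(t)=\frac{d}{dt}B_k^\delta(t)=\int\chi_\delta(t-s)\,dB_k(s).$$

These processes are adapted. They satisfy $\|B_k^\delta(t)-B_k(t)\|\le\delta^{1/2}$ and $\|\partial_t^jW_k^\delta(t)\|\le C_j\delta^{-j-1}$.

**Lemma 5.1** *Let $k_1\dots k_p$ and $k_1'\dots k_p'$ be distinct words with the same content $\alpha$. Let $\delta_1,\dots,\delta_p\in(0,1]$, and let $\delta=\max_i\delta_i\le a\le t\le T$. Put*

$$U(t)=\int_a^t\Big(W_{k_1}^{\delta_1}\diamond\dots\diamond W_{k_p}^{\delta_p}-W_{k_1'}^{\delta_1}\diamond\dots\diamond W_{k_p'}^{\delta_p}\Big)(s)\,ds .$$

a) *If $\nu(\alpha)<\frac12$, then $\|U(t)\|\le C\delta^c$ for some $c>0$.*

b) *If $\nu(\alpha)=\frac12$, then $\|U(t)\|\le C$, and $U(t)\to0$ weakly in $L^2(\Omega)$ as $\delta\to0$, whatever the ratios of the $\delta_i$.*

**Proof** Put $\vartheta_i=2-2H_{k_i}$, so that $\sum_i\vartheta_i=2\nu(\alpha)$. The Wick product is commutative, so the two products differ by a permutation $\pi$ of the scales. Thus $U(t)$ is a multiple integral whose kernel has Fourier transform $\hat{\mathbf 1}_{[a,t]}(\sum_i\xi_i)\,\omega(\xi)$, where

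$$\omega(\xi)=\prod_i\hat\chi(-\delta_i\xi_i)-\prod_i\hat\chi(-\delta_{\pi(i)}\xi_i).$$

The squared norm of this kernel is at most

$$C\int\frac{h(\zeta)}{1+\zeta^2}\,d\zeta,\qquad h(\zeta)=\int_{\sum\xi_i=\zeta}|\omega(\xi)|^2\prod_i|\xi_i|^{\vartheta_i-1}.$$

a) Take $0<b<1-2\nu(\alpha)$. Then $|\omega|^2\le C\sum_i(\delta|\xi_i|)^b$. The convolution formula for Riesz kernels gives $h(\zeta)\le C\delta^b|\zeta|^{2\nu(\alpha)+b-1}$, which proves a).

b) We show that $h$ is uniformly bounded. Since $\sum_i\vartheta_i=1$, scaling reduces this to the case $\delta=1$. Then

$$|\omega(\xi)|\le C\max_i|\xi_i|,\qquad |\omega(\xi)|\le C\sum_i(1+|\xi_i|)^{-1}.$$

After relabelling, it suffices to treat the region where $|\xi_p|$ is largest. Use $\xi_1,\dots,\xi_{p-1}$ as coordinates there. Where $|\xi_p|\le1$, the factor $|\omega|^2|\xi_p|^{\vartheta_p-1}$ is bounded, and the other factors are integrable on the unit cube. Where $|\xi_p|>1$, the equality $1-\vartheta_p=\sum_{l<p}\vartheta_l$ gives

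$$|\omega|^2|\xi_p|^{\vartheta_p-1}\le C\sum_{i<p}(1+|\xi_i|)^{-2}\prod_{l<p,\ l\ne i}(1+|\xi_l|)^{-\vartheta_l-\vartheta_i/p}.$$

This is integrable against $\prod_{l<p}|\xi_l|^{\vartheta_l-1}$.

So the Fourier transforms of the kernels are bounded in the weighted $L^2$ space. They tend to zero pointwise as $\delta\to0$, hence weakly. The same then holds for $U(t)$. $\square$

Let $X^u$ be the state started at $0$ under a regular control $u$. Let $\mathcal R$ be the $L^2$-closure of the linear space of all such $X^u(T)$. The next result says that a control can imitate a jump of the state.

**Proposition 5.2** *Let $t_0\in[0,T)$, let $F\in\mathcal C_N$ be scalar and $\mathcal F_{t_0}$-measurable, and put $\Phi=\Psi(xF\mathbf 1_{[t_0,T]})$.*

a) *Let $x\perp V(\Lambda^\circ)$. For $0<\varepsilon\le\min(1,T-t_0)$ there is a regular control $u$, supported in $[t_0,t_0+\varepsilon]$, such that for all $\rho\ge1$ and $t\ge t_0+\varepsilon$,*

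$$\|X^u(t)-\Phi(t)\|_\rho\le C_\rho\,\varepsilon^{1/2}(K_1\rho)^N\|F\|,\qquad [u]_\rho\le C_\rho\,\varepsilon^{-b}(K_1\rho)^N\|F\|.$$

*The constants do not depend on $t_0,\varepsilon,N,F$. Moreover $K_1\ge1$ and $b>0$ do not depend on $\rho$.*

b) *If $x\perp V(\Lambda)$, then $\Phi(T)\in\mathcal R$.*

**Proof** Take the identity (3.3), for $\Gamma=\Lambda^\circ$ in a) and for $\Gamma=\Lambda$ in b). Let $h$ bound the lengths of all words occurring in it. Given scales $\varepsilon/2=\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_h>0$, define

$$g_\emptyset(t)=\chi_{\varepsilon_0}(t-t_0-\varepsilon_0),\qquad g_{0v}=-g_v',\qquad g_{kv}=W_k^{\varepsilon_{|v|+1}}\diamond g_v\quad(k\ge1).$$

Each $g_v$ is adapted, takes values in one chaos, is smooth in $t$, and is supported in $(t_0+\varepsilon_0,t_0+\varepsilon)$. For some $b_0$,

$$\|g_v(t)\|+\|g_v'(t)\|\le C\varepsilon_{|v|}^{-b_0}.$$

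Put

$$\tilde X=\sum_vy_v\,F\diamond g_v,\qquad u=\sum_vu_v\,F\diamond g_v .$$

Apply the linear map $z^v\mapsto\int_0^tF\diamond g_v\,ds$ to (3.3). The result is

$$-\tilde X(t)+\sum_{k=0}^m\int_0^t(A_k\tilde X+G_ku)\,dB_k=xF\int_0^tg_\emptyset\,ds+F\diamond R(t), \tag{5.1}$$

where $R=\sum_{j<h}R_j$. Each $R_j$ is a fixed linear combination, with vector coefficients, of terms of the following two kinds, in which $|v|=j$ and $\delta=\varepsilon_{j+1}$:

$$\int_0^tg_v\,dB_k-\int_0^tg_{kv}\,ds=g_v(t)\diamond(B_k-B_k^\delta)(t)-\int_0^tg_v'\diamond(B_k-B_k^\delta)\,ds,$$

$$\int_0^t(g_{wv}-g_{w'v})\,ds=g_v(t)\diamond U(t)-\int_0^tg_v'\diamond U\,ds .$$

Here $w\sim w'$, and $U$ is as in Lemma 5.1 with $a=t_0+\varepsilon_0$ and largest scale $\delta$.

Put $\psi(t)=xF\big(\int_0^tg_\emptyset\,ds-\mathbf 1_{[t_0,T]}(t)\big)$. Comparing (5.1) with the equation for $X^u$ gives

$$X^u-\tilde X-\Phi=\Psi(F\diamond R)+\Psi\psi.$$

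Now $\Psi\psi=\psi+\Psi\mathcal A\psi$, and both $\psi$ and $\tilde X$ vanish outside $[t_0,t_0+\varepsilon)$. Hence

$$X^u(t)-\Phi(t)=\Psi(F\diamond R)(t)+\Psi\mathcal A\psi(t),\qquad t\ge t_0+\varepsilon. \tag{5.2}$$

With $K_1=2K$, the bound following (2.2) and Lemma 2.1 give

$$[\Psi\mathcal A\psi]_\rho\le C_\rho\,\varepsilon^{1/2}(K_1\rho)^N\|F\|. \tag{5.3}$$

a) All pairs $w\ne w'$ that occur have $\nu<\frac12$. By Lemma 5.1 a), $\|R_j(t)\|\le C\varepsilon_j^{-b_0}\varepsilon_{j+1}^c$ for some $c\in(0,\frac12]$. Choose $\varepsilon_{j+1}=\varepsilon_j^{(b_0+1)/c}$. Then $\|R(t)\|\le C\varepsilon$, and $\varepsilon_h$ is a fixed power of $\varepsilon/2$. Both estimates follow from (5.2), (5.3), Lemma 2.1 and the bound for Wick products.

b) Let $\Xi\in L^2(\mathcal F_T;\mathbb R^n)$ be orthogonal to $\mathcal R$. Fix $\varepsilon_0,\dots,\varepsilon_j$ and let $\varepsilon_{j+1}\to0$, the later scales being arbitrary smaller numbers. By Lemma 5.1, $R_j(t)$ is uniformly bounded and tends weakly to zero for each $t$. Hence $R_j\to0$ weakly in $L^2([0,T]\times\Omega)$ as well.

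The process $R_j$ stays in a fixed finite sum of chaoses. Therefore

$$\Psi(F\diamond R_j)(T)=F\diamond R_j(T)+\Psi\mathcal A(F\diamond R_j)(T)$$

is a bounded linear function of the pair $(R_j(T),R_j)$, and it too tends weakly to zero. So we can choose $\varepsilon_1,\varepsilon_2,\dots$ successively such that $|\mathbb E[\Xi\cdot\Psi(F\diamond R_j)(T)]|\le\varepsilon$ for every $j$.

By (5.2) and (5.3), $|\mathbb E[\Xi\cdot\Phi(T)]|\le h\varepsilon+C_{F,\Xi}\,\varepsilon^{1/2}$. Letting $\varepsilon\to0$ shows that $\Phi(T)\perp\Xi$. $\square$

## 6 A controllability theorem

**Theorem 6.1 (Controllability criterion)** *Let $H\in[\frac12,1)^m$ and $T>0$. For the Wick–Itô system (1.1) with constant coefficients:*

a) *the infimum of $\|X(T)\|$ over the trajectories from $x$ is zero if and only if $x\perp V(\Lambda)$;*

b) *the system is approximately controllable if and only if $V(\Lambda)=\{0\}$;*

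c) *the system is null controllable if and only if $V(\Lambda^\circ)=\{0\}$.*

*In each case regular controls suffice.*

**Proof** The three conditions are necessary by Lemma 3.1 a) and Theorems 4.4 and 4.5. We prove sufficiency.

a) Apply Proposition 5.2 b) with $t_0=0$ and $F=1$. The uncontrolled terminal state lies in $\mathcal R$, so it can be cancelled to any accuracy.

b) Let $x\in\mathbb R^n$, and let $F\in\mathcal C_N$ be $\mathcal F_{t_1}$-measurable with $t_1<T$. For $t_0\in[t_1,T)$, Proposition 5.2 b) shows that $\mathcal R$ contains

$$\Psi(xF\mathbf 1_{[t_0,T]})(T)=xF+\Psi\mathcal A(xF\mathbf 1_{[t_0,T]})(T).$$

The last term has norm $O((T-t_0)^{1/2})$. Hence $xF\in\mathcal R$. Such variables span a dense subspace of $L^2(\mathcal F_T;\mathbb R^n)$, so $\mathcal R$ is the whole space. Changing the initial state only translates the reachable set.

c) Put $t_j=T(1-2^{-j})$. We construct regular controls $u_j$ supported in $[t_j,t_{j+1}]$. Let $\xi_j$ be the state at time $t_j$ produced by $u_0,\dots,u_{j-1}$, so that $\xi_0=x$. Without further control, the state after $t_j$ would be $\Psi(\xi_j\mathbf 1_{[t_j,T]})$.

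For each $i\le n$ and $N\ge0$, apply Proposition 5.2 a) at time $t_j$ to the vector $e_i$, with

$$F=-e_i\cdot\xi_j^{(N)},\qquad \varepsilon=\min(1,T)\,4^{-j-1}K_1^{-2N}.$$

Let $u_j$ be the sum of the resulting controls. For all $\rho\ge1$,

$$\|\xi_{j+1}\|_\rho\le C_\rho2^{-j}\|\xi_j\|_\rho,\qquad [u_j]_\rho\le C_\rho4^{bj}\|\xi_j\|_{K_1^{2b+1}\rho}.$$

The first inequality gives $\|\xi_j\|_\rho\le C_\rho^j\,2^{-j(j-1)/2}|x|$ for every $\rho$. The second then shows that $u=\sum_ju_j$ is regular. The corresponding state is $L^2$-continuous and equals $\xi_j$ at $t_j$. Hence $X(T)=0$. $\square$

**Corollary 6.2** *Both properties are independent of $T$, and both persist when the $H_k$ are increased within $[\frac12,1)$. Null controllability implies approximate controllability. If $m=1$, or more generally if $H_i+H_j<\frac32$ for all $i\ne j$, each property is equivalent to the approximate controllability of the Brownian system with the same matrices.*

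**Proof** By Lemma 3.1 a), $V(\Gamma)$ depends on $\Gamma$ only through the conditions (3.2), and it shrinks when conditions are added. Under the last hypothesis, $w\sim w'$ forces $w=w'$. $\square$

## 7 Two applications

We first show that all the thresholds $1-\frac1{2n}$ occur.

**Theorem 7.1** *Let $n\ge2$, and let $B_1,B_2$ have the same Hurst parameter $H\in[\frac12,1)$. Consider the system with states $X_0,\dots,X_{n-1}$ and controls $u_0,\dots,u_n$ given by*

$$\begin{aligned}
dX_0&=-(u_0+u_n)\,dt+u_n\,dB_2,\\
dX_i&=X_{i-1}\,dt+u_{i-1}\,dB_1-u_i\,dB_2,\qquad1\le i\le n-1 .
\end{aligned}$$

*It is approximately controllable if and only if $H\ge1-\frac1{2n}$. It is null controllable if and only if $H>1-\frac1{2n}$.*

**Proof** By Theorem 6.1 it suffices to show that $V(\Gamma)=\{0\}$ exactly when $\Gamma$ contains the multi-indices of length $n$. For the rows $\ell_0,\dots,\ell_{n-1}$ of $\Pi$, and with $\ell_n:=0$, equations (3.1) read

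$$\ell_0Z_2=\ell_0=\ell_1Z_1,\qquad \ell_iZ_2=\ell_{i+1}Z_1\quad(1\le i<n),\qquad \ell_iZ_0=-\ell_{i+1}\quad(0\le i<n).$$

If (3.2) holds for words of length $n$, then

$$\ell_0=\ell_1Z_1Z_2^{n-1}=\ell_2Z_1^2Z_2^{n-2}=\dots=\ell_nZ_1^n=0.$$

The equations for $Z_0$ then give $\Pi=0$.

Otherwise $\Gamma$ contains only multi-indices of length at most $n-1$. Take the row space with basis $\ell_0$ and symbols $[a,b]$, where $a,b\ge0$ and $a+b\le n-2$. Put $\ell_0Z_1=0$, $\ell_0Z_2=\ell_0$, and

$$[a,b]Z_1=\begin{cases}[a-1,b],&a\ge1,\\ \ell_0,&a=0,\end{cases}\qquad [a,b]Z_2=\begin{cases}[a,b-1],&b\ge1,\\0,&b=0.\end{cases}$$

The rows $\ell_0$ and $\ell_i=[i-1,n-1-i]$, $1\le i<n$, satisfy the equations involving $Z_1$ and $Z_2$. They are linearly independent, so a suitable $Z_0$ exists.

The commutator of $Z_1$ and $Z_2$ annihilates every basis vector except $[0,0]$. That vector can be reached from a row of $\Pi$ only after $n-2$ letters. Hence adjacent letters can be exchanged in $\Pi Z^w$ whenever $|w|\le n-1$. We have constructed a $\Gamma$-mode with $\Pi\ne0$. $\square$

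Our second application concerns the backward equation

$$dp(t)=\Big(Ap(t)+\sum_{k=1}^mC_kq_k(t)\Big)dt+\sum_{k=1}^mq_k(t)\,dB_k(t), \tag{7.1}$$

with constant $n\times n$ matrices and prescribed $p(T)$. Solutions are understood as trajectories with control $u=(q_1,\dots,q_m)$. Uniqueness for the scalar equation with one noise is asserted in [BHØS, Theorem 4.1]. See [HP] for nonlinear equations and [BV] for the failure of existence. For systems with several noises, uniqueness can fail as well.

**Theorem 7.2** *Let $H\in[\frac12,1)^m$.*

a) *An estimate $|p(0)|\le C\|p(T)\|$ holds for all solutions of (7.1) if and only if $C_iC_j=C_jC_i$ whenever $H_i+H_j\ge\frac32$.*

b) *If $C_iC_j=C_jC_i$ whenever $H_i+H_j>\frac32$, then $p(T)=0$ implies $p(0)=0$.*

c) *Suppose that $C_iC_j\ne C_jC_i$ for a pair with $H_i+H_j>\frac32$, and that $A,C_1,\dots,C_m$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. Then for every $x\in\mathbb R^n$ there is a regular solution with $p(0)=x$ and $p(T)=0$.*

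**Proof** Equations (3.1) become $\Pi Z_0=-A^T\Pi$ and $\Pi Z_k=-C_k^T\Pi$. So the range of $\Pi$ is invariant under $A^T$ and all $C_k^T$. By (3.2), $C_i^T$ and $C_j^T$ commute on it whenever $e_i+e_j\in\Gamma$. Conversely, every subspace with these properties gives a mode, with $\Pi$ its inclusion. Thus $V(\Gamma)$ is the largest such subspace.

Now $e_i+e_j$ lies in $\Lambda$ exactly when $H_i+H_j\ge\frac32$, and in $\Lambda^\circ$ exactly when $H_i+H_j>\frac32$. The condition in a) therefore says that $V(\Lambda)=\mathbb R^n$, and a) follows from Theorems 4.4 and 6.1 a). In b) we have $V(\Lambda^\circ)=\mathbb R^n$, and Theorem 4.5 applies. In c) we have $V(\Lambda^\circ)=\{0\}$, and Theorem 6.1 c) applies. $\square$

**Remark** Take $n=m=2$, $H_1=H_2=H$, $A=0$ and

$$C_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad C_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

For $\frac12\le H<\frac34$, the initial value of a solution depends continuously on its terminal value. For $H=\frac34$, it is determined by the terminal value but does not depend on it continuously. For $H>\frac34$, it can be prescribed freely for every terminal value that admits a solution.
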